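# Click Fraud Resistance: A Characterization for Discounted Averages and a Sharp Accuracy Trade-off for Deterministic Stationary Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a pay-per-click auction, the price of a click is inversely proportional to the estimated click-through rate (CTR) of the ad. Immorlica, Jain, Mahdian and Talwar studied one slot with a constant price per impression. They showed that *click-based* estimators satisfying a moment condition keep fraud from raising the expected payment per impression by more than $o(1)$. We strengthen this theorem in three ways. First, in the same model, with Poisson arrivals and finite expected weights and prices, a discounted average of past outcomes is fraud resistant if and only if it is click-based and has no smoothing constant. The moment condition is unnecessary. Second, we determine how small the $o(1)$ term can be. At a fixed true CTR $\lambda$, these estimators allow a total expected overcharge of $\Omega(1/\eta)$ if their expected excess log loss is $\eta$. The optimum over all deterministic stationary estimators is $(0.973\ldots+o(1))\sqrt{(1-\lambda)/(\lambda\eta)}$ as $\eta\to0$. Third, the method that attains this optimum applies to any predictor with values in $(0,1)$ bounded away from zero. On every sequence of clicks and bounded prices, it keeps the total payment below the pay-per-impression bill plus a constant.

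## 1 Introduction

Much of online advertising is sold by the click. The service provider estimates each ad's *click-through rate* (CTR) and ranks the ads by bid times estimate. For each click, the winner pays the runner-up's score divided by its own estimate. This arrangement invites *click fraud*, since anyone who can produce clicks can produce charges. Selling shares of impressions, as Goodman [4] proposed, avoids the problem but gives up payment by the click.

Immorlica, Jain, Mahdian and Talwar [7] showed that the learning algorithm can itself protect the advertiser, because a fraudulent click raises the estimate and makes later clicks cheaper. They considered a broad class of discounted averages. Within it they singled out the *click-based* algorithms, in which the weight $\delta(j)$ of a past impression depends only on how many clicks have followed it. Their main theorem assumes one slot, a fixed winner, a constant runner-up score, and $\sum_j j\delta(j)<\infty$. It states that fraud then raises the expected payment per impression by at most $o(1)$. They also sketched an attack on the average over a fixed window of impressions.

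We know of no later strengthening of this theorem, but two lines of work are related. The first concerns payment per action [8]. Nazerzadeh, Saberi and Vohra [9] collect accumulated per-impression prices when an action occurs, and Shen, Wang and Zuo [11] use credit accounts. Their goal is to control incentives, and they do not require the charge to come from an accurate probability estimate. The second line corrects a given predictor online, to remove its bias [2], recalibrate it [6], or control its coverage [1]. These methods control sums of differences between outcomes and predicted probabilities. Payments instead involve ratios of the two, weighted by prices that may be set after the prediction.

This paper answers three questions left by [7].

The first is which discounted averages are fraud resistant. For constant prices and Poisson arrivals, and under finiteness assumptions, they are exactly the click-based ones without a smoothing constant (Theorem 1). The condition $\sum_j j\delta(j)<\infty$ is not needed. It is equivalent to a stronger property: the *damage*, meaning the largest total expected overcharge, is finite.

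The second is how small the damage can be for an estimator of given accuracy. Fix the true CTR $\lambda$, take the constant price per impression as the unit of money, and let $\eta$ be the expected excess log loss. The algorithms of Theorem 1 have damage $\Omega(1/\eta)$ (Proposition 1). We give an algorithm that stores two numbers, does not know $\lambda$, and has damage
$$(1+o(1))\sqrt{\frac{2a^3}{27}\cdot\frac{1-\lambda}{\lambda\eta}}\qquad(\eta\to0),$$
where $-a=-2.338\ldots$ is the largest zero of the Airy function. No deterministic, time-invariant function of the past outcomes has a better leading constant, even if it knows $\lambda$ (Theorems 3 and 4).

The third is what happens when prices change. Click-based algorithms can then overcharge by an amount linear in the number of impressions. Our algorithm is a correction that can be applied to any predictor with values in $[L^{-1/2},1)$, where $L$ is a large parameter. On every sequence of outcomes and of prices in $[0,1]$, the total payment exceeds the pay-per-impression bill by at most $1.32L$, and the price-weighted log loss increases only slightly (Theorem 2).

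Several ingredients are borrowed. The sufficiency half of Theorem 1 refines the charging argument of [7]. Accounts of unpaid prices appear in [9, 11], and nonlinear feedback from a running error appears in [1]. Tilting transition probabilities by an eigenfunction is Doob's $h$-transform, a standard tool in control with relative entropy costs [12]. The continuous variational problem behind our constant, and its Airy solution, are known from quantum phase estimation; see [3].

Section 2 describes the setting and Section 3 the classes of algorithms. Section 4 characterizes the fraud-resistant discounted averages and bounds their damage. Section 5 presents the new algorithm, and Section 6 proves the matching lower bound.

## 2 Setting

We follow one ad through its impressions. Before impression $t$, the provider computes an estimate $\hat\lambda_t\in(0,1]$ of the CTR. We write $w_t=1/\hat\lambda_t$. The auction determines a *price per impression* $p_t$; with a single slot, this is the highest competing score. The outcome $s_t$ is $1$ for a click and $0$ otherwise, and the advertiser pays
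$$q_t=p_ts_tw_t .$$
Under pay-per-impression pricing, the bill would be $\sum_t p_t$.

The model of [7] assumes that the same advertiser always wins and that $p_t$ is constant. We use this model, with $p_t=1$, except where changing prices are explicitly allowed.

## 3 CTR Learning Algorithms

We use two classes of algorithms. The first is the class of [7]. Label the past impressions $1,2,\ldots$, beginning with the most recent. Let $x_i$ be the outcome of the impression with label $i$, let $\tau_i$ be the time between it and the one with label $1$, and let $c_i=1+x_1+\dots+x_{i-1}$. This indexing of $c_i$ is the one that gives equation (1) of [7]. Time stamps are always distinct.

A *discounted average* is specified by a smoothing constant $\gamma\ge0$ and a function $\delta\ge0$ that is nonincreasing in each of its three arguments. Its estimate is
$$\hat\lambda=\frac{B+\gamma}{A+\gamma},\qquad A=\sum_{i\ge1}\delta(\tau_i,i,c_i),\qquad B=\sum_{i\ge1}x_i\,\delta(\tau_i,i,c_i).$$
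Examples include exponential discounting and averages over windows of time, impressions or clicks. A discounted average is *click-based* if there is a function of one variable, also written $\delta$, such that $\delta(\tau_i,i,c_i)=\delta(c_i)$ on every history.

The second class consists of the *stationary algorithms*. These have the form
$$\hat\lambda_t=F(s_{t-1},s_{t-2},\ldots)$$
for an arbitrary measurable function $F$. They are deterministic and ignore time stamps, but their memory and computation are unrestricted. Every click-based algorithm is stationary.

## 4 Fraud Resistance

In the *honest scenario* with parameters $(\lambda,\rho)$, the outcomes $(s_t)_{t\in\mathbb Z}$ are independent, with click probability $\lambda\in(0,1)$. Independently of the outcomes, the impressions arrive as a Poisson process of rate $\rho$, so the gaps between them are independent exponential variables. This is how we read the Poisson assumption of [7]; it matters only for algorithms that use time stamps. Throughout,
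$$v=\frac{1-\lambda}{\lambda}.$$
We consider only algorithms with $\mathrm E w_t<\infty$ in the honest scenarios under discussion, since otherwise the expected payment is infinite even without fraud.

Fix $\epsilon\in(0,1]$. Given $n$, an adversary may insert up to $\epsilon n$ impressions after impression $0$, with times and outcomes of its choice. It may randomize, and it may know the whole scenario. The impressions after $0$ are then renumbered, and $q'_t$ denotes the resulting payments.

**Definition 1.** Let $\Delta_n$ be the supremum over adversaries of $\mathrm E\sum_{t=1}^n(q'_t-q_t)$. An algorithm is *$\epsilon$-fraud resistant* if $\Delta_n=o(n)$ for all $(\lambda,\rho)$. Its *damage* in a given scenario is $\Delta=\sup_n\Delta_n$.

Fraud resistance is the notion of [7], and the $o(1)$ term there is $\Delta_n/n$.

**Definition 2.** Let $\ell(\mu,s)=-s\ln\mu-(1-s)\ln(1-\mu)$ be the log loss. The *error* of a stationary algorithm in the honest scenario is
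$$\mathcal E=\mathrm E[\ell(\hat\lambda_t,s_t)-\ell(\lambda,s_t)]=\mathrm E\,\mathrm{KL}(\lambda\|\hat\lambda_t),$$
where KL is the relative entropy between Bernoulli distributions.

We first show that every stationary algorithm of finite damage implicitly keeps an account of unpaid charges. For $r\le t$, keep the honest outcomes up to impression $r$, and let $M_{r,t}$ be the largest total payment for impressions $r+1,\dots,t$ over all choices of their outcomes. Put
$$G_{r,t}=M_{r,t}-\sum_{j=r+1}^tq_j,\qquad g_k=\mathrm EG_{0,k}.$$

**Lemma 1.** *Every stationary algorithm satisfies $g_{\lfloor\epsilon n\rfloor}\le\Delta_n\le g_n$ and $\Delta=\lim_k g_k$. If $\Delta<\infty$, there are a constant $c\ge0$ and a stationary sequence $D_t\ge0$, with $D_t$ a function of $s_t,s_{t-1},\ldots$, such that $\mathrm ED_t=\Delta$ and, almost surely,*
$$D_t=D_{t-1}+c-s_tw_t .$$

*Proof.* No adversary can make the payment for impressions $1,\dots,n$ exceed $M_{0,n}$, so $\Delta_n\le g_n$. Let $k=\lfloor\epsilon n\rfloor$. An adversary can let $n-k$ impressions pass and then immediately insert the $k$ outcomes that attain $M_{n-k,n}$. Its expected gain is $g_k$.

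One option in the definition of $M_{r-1,t}$ is to keep the outcome $s_r$. Hence $G_{r-1,t}\ge G_{r,t}\ge0$, and $g_k$ increases to $\Delta$. Let $D_t=\lim_{r\to-\infty}G_{r,t}$. By monotone convergence, $\mathrm ED_t=\Delta$. If this is finite, then almost surely
$$D_t-D_{t-1}+q_t=\lim_{r\to-\infty}(M_{r,t}-M_{r,t-1}).$$
The term with index $r$ on the right depends only on the outcomes up to $r$. By Kolmogorov's zero-one law, the limit is a constant $c$. Taking expectations gives $c=\mathrm Eq_t$, which is nonnegative and does not depend on $t$. ∎

For a discounted average, let $W=\sum_j\delta(\tau_j,j,j)$ be the total weight of the history in which every impression is a click.

**Theorem 1.** *Consider a discounted average for which $\mathrm EW$ and $\mathrm Ew_t$ are finite in every honest scenario. It is $\epsilon$-fraud resistant if and only if it is click-based and $\gamma=0$. In that case, with the normalization $\sum_j\delta(j)=1$,*
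$$g_n=v\sum_{j\ge1}\min(j,n)\,\delta(j)\qquad\text{and}\qquad\Delta=v\sum_{j\ge1}j\,\delta(j).\tag{1}$$

*Proof.* Suppose first that the algorithm is click-based and $\gamma=0$. In the history preceding impression $1$, let $m_j$ be the number of non-clicks with $c_i=j$. The $m_j$ are independent geometric variables with mean $v$, and
$$w_1=1+\sum_jm_j\delta(j).\tag{2}$$
In particular, the honest payment has mean $\lambda(1+v)=1$.

The analogue of (2) holds at every impression. We may therefore split the cost of a click by charging $1$ to the click itself, and $\delta(j)$ to each earlier non-click for which it is the $j$th subsequent click. Do this for the clicks among impressions $1,\dots,n$, whatever the outcomes of these impressions are. Each of the $n$ impressions is charged at most $1$ in total. A non-click counted by $m_j$ is charged at most $\delta(j)+\dots+\delta(j+n-1)$. All these bounds are attained when the $n$ outcomes are all clicks. Thus
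$$\mathrm EM_{0,n}=n+v\sum_j\min(j,n)\delta(j),$$
which gives (1). Dominated convergence shows that $g_n=o(n)$, and Lemma 1 gives fraud resistance.

Conversely, suppose the algorithm is fraud resistant. Let $\pi(\lambda,\rho)=\lambda\mathrm Ew_t$ be the honest expected payment per impression. Define $\delta_\infty(j)=\inf_{\tau,i}\delta(\tau,i,j)$ and $B_\infty=\sum_j\delta_\infty(j)$. If $N_j\ge j$ is the label of the $j$th most recent click, then almost surely
$$B=\sum_j\delta(\tau_{N_j},N_j,j),\qquad B_\infty\le B\le W.$$
Changing a non-click to a click can only increase each $c_i$ and decrease each $N_j$. So $A$ is nonincreasing in the outcomes and $B$ is nondecreasing. Since $x_i$ is independent of $c_i$ and of the time stamps,
$$\mathrm E[B\mid\tau]=\lambda\,\mathrm E[A\mid\tau].\tag{3}$$
We couple all values of $\lambda$ by setting $x_i=\mathbf 1\{U_i\le\lambda\}$, with the $U_i$ independent and uniform on $(0,1)$.

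*Step 1: $\gamma=0$.* As $\lambda\to0$, every $N_j$ tends to infinity, so $\mathrm EB\to B_\infty$ by dominated convergence. If $\gamma>0$, then (3) gives
$$\pi(\lambda,1)\le\frac{\mathrm EB+\lambda\gamma}{B_\infty+\gamma}\longrightarrow\frac{B_\infty}{B_\infty+\gamma}<1.$$
Choose $\lambda$ with $\pi(\lambda,1)<1$, and let $k=\lfloor\epsilon n\rfloor$. Every click costs at least $1$. Inserting $k$ clicks immediately after impression $n-k$ therefore gains at least $k(1-\pi(\lambda,1))$, contradicting fraud resistance.

*Step 2: $\pi(\frac12,2)\le1$.* Consider the following attack on the scenario $(\lambda,1)$. After impression $n-k$, add independent Poisson streams of clicks at rate $1-\lambda$ and of non-clicks at rate $\lambda$, until $k$ more impressions have occurred in all. These $k$ impressions are distributed as in the scenario $(\frac12,2)$.

The history seen after $m$ of them can be obtained from a single honest $(\frac12,2)$-history. Keep $x_1,\dots,x_m$ and $\tau_1,\dots,\tau_{m+1}$, double all older gaps, and resample all older outcomes with click probability $\lambda$. The sums for the modified history satisfy
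$$A^{(m)}\ge\sum_{i\le m}\delta(\tau_i,i,c_i),\qquad B^{(m)}\le B+\sum_{j>x_1+\dots+x_m}\delta(\tau_j,j,j).$$
Hence $\liminf_m A^{(m)}/B^{(m)}\ge A/B$ almost surely. By Fatou's lemma, the attack gains at least $k(\pi(\frac12,2)-\pi(\lambda,1))-o(k)$. Fraud resistance forces $\pi(\frac12,2)\le\pi(\lambda,1)$ for every $\lambda$.

Now let $\lambda\uparrow1$ at rate $1$. Each term of the convergent series $A-B=\sum_i(1-x_i)\delta(\tau_i,i,c_i)$ decreases to zero, while $B>0$ does not decrease. So $A/B$ decreases to $1$, and dominated convergence gives $\pi(\lambda,1)\to1$.

*Step 3: the algorithm is click-based.* Work in the scenario $(\frac12,2)$ and condition on the time stamps. Harris's inequality [5] states that two nonnegative nonincreasing functions $f,g$ of independent bits satisfy $\mathrm E[fg]\ge\mathrm Ef\,\mathrm Eg$. Together with (3) and Jensen's inequality, it gives
$$\tfrac12\mathrm E[A/B\mid\tau]\ \ge\ \tfrac12\mathrm E[A\mid\tau]\,\mathrm E[1/B\mid\tau]\ =\ \mathrm E[B\mid\tau]\,\mathrm E[1/B\mid\tau]\ \ge\ 1.$$
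By Step 2, equality holds for almost every $\tau$. For such $\tau$, the variable $B$ is almost surely constant.

The events $x_1=\dots=x_m=1$ and $x_1=\dots=x_m=0$ both have positive probability. Comparing $B$ on the two events gives
$$\sum_{j\le m}\delta(\tau_j,j,j)\le\sum_{j\ge1}\delta(\tau_{j+m},j+m,j).$$
Letting $m\to\infty$ yields $W\le B_\infty$. Hence $\delta(\tau_j,j,j)=\delta_\infty(j)$ for all $j$, almost surely. Now $\tau_1=0$, and for $j\ge2$ the variable $\tau_j$ is arbitrarily small with positive probability. By monotonicity, $\delta(\tau,i,j)=\delta_\infty(j)$ whenever $i\ge j$ and either $\tau>0$ or $j=1$. This covers every triple that occurs in a history. ∎

Formula (1) shows that a click-based algorithm with a long memory has large damage. Accuracy requires a long memory, which leads to the following bound.

**Proposition 1.** *For every $\lambda\in(0,1)$ there is $c_\lambda>0$ such that every click-based algorithm with $\gamma=0$ and finite damage satisfies*
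$$\mathcal E\ \ge\ 2\,\mathrm E(\hat\lambda_t-\lambda)^2\ \ge\ c_\lambda/\Delta .$$

*Proof.* The first inequality is Pinsker's. Normalize $\sum_j\delta(j)=1$, and put $S=\sum_j\delta(j)^2$, $w=w_1$ and $Y=w-1/\lambda$. By (2), $Y=\sum_j\delta(j)(m_j-v)$. Independence and convexity give
$$\mathrm EY^2=S\operatorname{Var}(m_1),\qquad\mathrm EY^4\le3S^2\,\mathrm E(m_1-v)^4,\qquad\mathrm Ew^4\le\mathrm E(1+m_1)^4.$$
Two applications of Cauchy–Schwarz give
$$(\mathrm EY^2)^2\le\mathrm E(Y/w)^2\,\sqrt{\mathrm EY^4\,\mathrm Ew^4}.$$
Since $\hat\lambda_1-\lambda=-\lambda Y/w$, the mean squared error is at least $S$ times a positive constant depending only on $\lambda$.

By (1) and Markov's inequality, the indices $j\le2\Delta/v$ carry at least half of the mass of $\delta$. Cauchy–Schwarz then gives $S\ge v/(8\Delta)$. ∎

Click-based algorithms also depend on the price being constant. On a history in which clicks and non-clicks alternate, (2) gives $w_t=2$ at every click. If $p_t=1$ at clicks and $p_t=\frac12$ at non-clicks, each pair of impressions costs $2$, while its pay-per-impression bill is $\frac32$.

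## 5 Non-Click-Based Algorithms

In view of Theorem 1, we look beyond discounted averages. Our algorithm takes the prediction $\mu_t$ of an arbitrary *base predictor* and corrects it according to a *debt*, which records the unpaid part of the pay-per-impression bill.

We need some standard facts about the Airy function [10]. Let $-a=-2.338\ldots$ be the largest zero of $\mathrm{Ai}$, and let $\phi(z)=\mathrm{Ai}(z-a)$. Then $\phi(0)=0$, $\phi>0$ on $(0,\infty)$, and
$$\phi''(z)=(z-a)\phi(z).\tag{4}$$
As $z\to\infty$, we have $\ln\phi(z)\sim-\frac23z^{3/2}$ and $\phi'(z)/\phi(z)\sim-\sqrt z$. The maximum of $\phi$ is at $z_0=1.319\ldots$. By (4), the function $\phi\phi''-\phi'^2$ has derivative $\phi^2$. It tends to zero at infinity, so it is negative, and $\ln\phi$ is concave on $(0,\infty)$.

Given a large parameter $L$, put
$$\psi(d)=\phi(d/L),\qquad d_*=z_0L,\qquad H=L\ln L.$$

**Definition 3.** The *debt correction* starts from $D_0=d_*$. At impression $t$, it receives a prediction $\mu_t\in[L^{-1/2},1)$, sets $d=D_{t-1}$ and $u=(1-\mu_t)/\mu_t$, and chooses a number $y$ as follows.

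- If $d\le H$, then $y$ is the smallest positive solution of
$$y\,\psi(d+1)=u\,\psi(d-y).\tag{5}$$
- If $d>H$, then $y=d-d_*$.

It outputs $\hat\lambda_t=1/(1+y)$. After observing $p_t\in[0,1]$ and $s_t$, it sets $D_t=D_{t-1}+p_t-q_t$.

For $d>0$, comparing the two sides of (5) at $y=0$ and $y=d$ shows that the smallest positive solution exists and is less than $d$. A non-click raises the debt by $p_t$, and a click lowers it by $p_ty<d$. The debt therefore stays positive, which limits overcharging. The next lemma shows that the correction costs little accuracy.

Let $\Psi=\ln\psi$ on $(0,H+1]$, continued along its tangent line beyond $H+1$. This function is concave and has its maximum at $d_*$. Its slope is everywhere at least $-\kappa$, where $0<\kappa=O(\sqrt{\ln L}/L)$.

**Lemma 2.** *There are absolute constants $L_0$ and $C$ such that the following holds for $L\ge L_0$, with $a_L=a+C\sqrt{(\ln L)/L}$. Consider one step with debt $d>0$, prediction $\mu\in[L^{-1/2},1)$, price $p\in[0,1]$, outcome $s$ and new debt $d'$. Then*
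$$p\left[\ell(\hat\lambda,s)-\ell(\mu,s)+\frac{u}{2L^2}\Big(\frac{\min(d,H)}{L}-a_L\Big)\right]\le\Psi(d')-\Psi(d).\tag{6}$$

*Proof.* The estimate $\hat\lambda$ does not depend on $p$, and $d'$ is affine in $p$. So the left side of (6) is linear in $p$, the right side is concave in $p$, and both vanish at $p=0$. It suffices to treat $p=1$. Note that $u\le\sqrt L-1$. All implied constants below are absolute.

*Case $d\le H$.* Put $K=e^{2\kappa\sqrt L}=1+O(\sqrt{(\ln L)/L})$, so that $K\le2$ for large $L$. The bound on the slope of $\Psi$ gives
$$\psi(d_1)\le K\psi(d_2)\quad\text{if }0\le d_1\le d_2\le H+1\text{ and }d_2-d_1\le2\sqrt L.\tag{7}$$
We claim that $y\le2u$. This is clear if $d\le2u$. Otherwise, (7) shows that the left side of (5) is at least the right side at $y=2u$, so there is a solution in $(0,2u]$. In particular, $y+1\le2\sqrt L$.

Let $N=\hat\lambda\psi(d-y)+(1-\hat\lambda)\psi(d+1)$. By (5), the two terms of $N$ are in the ratio $\mu:(1-\mu)$. Thus $\mu=\hat\lambda\psi(d-y)/N$ and $1-\mu=(1-\hat\lambda)\psi(d+1)/N$. For either outcome, this gives the identity
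$$\ell(\hat\lambda,s)-\ell(\mu,s)=\Psi(d')-\Psi(d)-\ln\frac{N}{\psi(d)}.\tag{8}$$

The number $N$ is the value at $d$ of the linear interpolant of $\psi$ between $d-y$ and $d+1$. Hence $N-\psi(d)=\frac y2\psi''(\xi)$ for some $\xi\in(d-y,d+1)$. By (4) and (5), $N/\psi(d)=1+\sigma$, where
$$\sigma=\frac{u\theta}{2L^2}\Big(\frac\xi L-a\Big),\qquad\theta=\frac{\psi(d-y)}{\psi(d)}\cdot\frac{\psi(\xi)}{\psi(d+1)}.$$
By (7), $0<\theta\le K^2$. If $\xi\ge aL$, then $d-y\ge aL-2\sqrt L\ge d_*$, so $\psi$ is decreasing on $[d-y,d+1]$ and $\theta\ge1$. Whatever the sign of $\xi/L-a$, it follows that
$$\theta\Big(\frac\xi L-a\Big)\ge\frac\xi L-K^2a\ge\frac dL-\frac2{\sqrt L}-K^2a.$$
Also $|\sigma|=O(uL^{-2}\ln L)$, so $|\sigma|\le\frac12$ and $\sigma^2=uL^{-2}\,O(L^{-3/2}\ln^2L)$. For a suitable $C$, we obtain
$$\ln(1+\sigma)\ge\sigma-\sigma^2\ge\frac{u}{2L^2}\Big(\frac dL-a_L\Big).$$
Substituting this in (8) proves (6).

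*Case $d>H$.* For large $L$ we have $y\ge L$, and the last term in the brackets of (6) is at most $1/L$.

If $s=0$, the difference of losses is $\ln(1-\mu)+\ln(1+1/y)\le-L^{-1/2}+1/L$. The left side of (6) is therefore at most $-L^{-1/2}+2/L\le-\kappa$. The right side is at least $-\kappa$.

If $s=1$, then $d'=d_*$, and the difference of losses is at most $\ln(1+y)\le\ln d$. The left side of (6) is at most $1+\ln d\le\frac dH(1+\ln H)$. By concavity, the right side satisfies
$$\Psi(d_*)-\Psi(d)\ge\frac{d-d_*}{H-d_*}\big(\Psi(d_*)-\Psi(H)\big)\ge\frac dH\big(\Psi(d_*)-\Psi(H)\big).$$
Since $\Psi(d_*)-\Psi(H)\sim\frac23(\ln L)^{3/2}$ exceeds $1+\ln H$ for large $L$, this proves (6). ∎

The next theorem allows changing prices and makes no probabilistic assumption. The adversary may control every outcome and every price.

**Theorem 2.** *Let $L\ge L_0$. For all sequences $\mu_t\in[L^{-1/2},1)$, $p_t\in[0,1]$ and $s_t\in\{0,1\}$, and every $n$, the debt correction has the following properties.*

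*(a) The total payment satisfies $\sum_{t=1}^nq_t\le\sum_{t=1}^np_t+1.32L$.*

*(b) Suppose that the first $n$ impressions have prices at least $r>0$ and contain no run of more than $k$ non-clicks. Then every interval $I\subseteq\{1,\dots,n\}$ satisfies*
$$\Big|\sum_{t\in I}(q_t-p_t)\Big|\le L\ln L+\frac kr.$$

*(c) The log loss satisfies*
$$\sum_{t=1}^np_t\big(\ell(\hat\lambda_t,s_t)-\ell(\mu_t,s_t)\big)\le\frac{a_L}{2L^2}\sum_{t=1}^np_t\,\frac{1-\mu_t}{\mu_t}.$$

*Proof.* We have $\sum_{t=m+1}^{m'}(q_t-p_t)=D_m-D_{m'}$. Part (a) follows because $D_n>0$ and $D_0<1.32L$.

For (b), consider the excess $(D_t-H)^+$. A non-click raises it by at most $1$, and a click multiplies it by at most $1-r$. By induction, it is at most $(1-r)k/r$ after each click and at most $k/r$ at all times. Hence $0<D_t\le H+k/r$ for $0\le t\le n$, which proves (b).

For (c), sum (6) over $t$, drop the nonnegative terms containing $\min(D_{t-1},H)$, and use $\Psi(D_n)\le\Psi(d_*)=\Psi(D_0)$. ∎

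**Corollary 1.** *At constant price and for $L\ge L_0$, the debt correction of any base predictor with values in $[L^{-1/2},1)$ is $\epsilon$-fraud resistant, with $\Delta\le L\ln L+v$.*

*Proof.* Under attack, the total payment is less than $n+D_0$. Without attack it is $n+D_0-D_n$, where $D_n$ is the honest debt. After a click the debt is at most $H$, so $(D_n-H)^+$ is at most the number of non-clicks since the last click. This number has mean $v$. Therefore
$$\Delta_n\le\mathrm ED_n\le\mathrm E\min(D_n,H)+v.\tag{9}$$
∎

To obtain the optimal damage, we take exponential discounting as the base predictor. Let $\alpha=L^{-3}$, and let $\mu_t$ be the point of $[L^{-1/2},1-L^{-1/2}]$ nearest to
$$\alpha\sum_{i\ge1}(1-\alpha)^{i-1}s_{t-i}.$$
The resulting algorithm stores only this sum and the debt.

At constant price it has a stationary version. After $\lceil H\rceil$ consecutive non-clicks followed by a click, the debt equals $d_*$, whatever its earlier value. This pattern almost surely occurs arbitrarily far in the past. We define $D_t$ by running the correction from any earlier occurrence, and all choices agree. On histories without the pattern, we output $\mu_t$. Call this stationary algorithm $\mathcal A_L$. Its definition does not involve $\lambda$, and the proof of (9) applies to it unchanged.

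**Theorem 3.** *For $L\ge L_0$, the algorithm $\mathcal A_L$ is $\epsilon$-fraud resistant. For every fixed $\lambda\in(0,1)$, its error and damage satisfy*
$$\frac{2L^2}{v}\,\mathcal E+\frac\Delta L\le a+o(1)\qquad(L\to\infty).$$

*Proof.* Fraud resistance follows from (9). In the honest scenario, let $f_t$ be the expression in the brackets of (6) at impression $t$. The sequence $f_t$ is stationary, ergodic and bounded below. By Lemma 2, all its partial sums $f_1+\dots+f_n$ are at most $\Psi(d_*)-\Psi(D_0)$, which is almost surely finite. The ergodic theorem gives $\mathrm Ef_1\le0$.

For large $L$, the interval $[L^{-1/2},1-L^{-1/2}]$ contains $\lambda$, so $\mathrm E(\mu_1-\lambda)^2\le\alpha=L^{-3}$. Consequently,
$$\mathrm E\,\mathrm{KL}(\lambda\|\mu_1)\le\mathrm E\frac{(\mu_1-\lambda)^2}{\mu_1(1-\mu_1)}\le2L^{-5/2},\qquad\mathrm E\Big|\frac{1-\mu_1}{\mu_1}-v\Big|=\mathrm E\frac{|\mu_1-\lambda|}{\lambda\mu_1}\le\frac1{\lambda L}.$$
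The expected difference of losses in $f_1$ is $\mathcal E-\mathrm E\,\mathrm{KL}(\lambda\|\mu_1)$. Replacing $u=(1-\mu_1)/\mu_1$ by $v$ in the remaining term changes $\mathrm Ef_1$ by $O(L^{-3}\ln L)$. Hence
$$\mathcal E+\frac{v}{2L^2}\Big(\frac{\mathrm E\min(D_0,H)}L-a_L\Big)\le O(L^{-5/2}).$$
By (9) and stationarity, $\mathrm E\min(D_0,H)\ge\Delta-v$. Multiplying by $2L^2/v$ completes the proof. ∎

## 6 Optimality

Fix $\lambda\in(0,1)$. Let $\Delta^*(\eta)$ be the infimum of the damage over all stationary algorithms with error at most $\eta$. Both quantities are measured at this one value of $\lambda$, so the algorithm may be designed for it.

**Theorem 4.** *At constant price, for every fixed $\lambda\in(0,1)$,*
$$\Delta^*(\eta)=(1+o(1))\sqrt{\frac{2a^3v}{27\,\eta}}\qquad(\eta\to0).$$
*The algorithms $\mathcal A_L$ attain this trade-off: their error and damage satisfy $\mathcal E\sim av/(6L^2)$ and $\Delta\sim2aL/3$.*

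*Proof.* We begin with the lower bound. The account of Lemma 1 behaves like a random walk whose drift is controlled by the estimation error. We show that keeping this walk nonnegative and small on average requires a definite amount of drift.

Take a sequence of stationary algorithms and of numbers $T\to\infty$ such that $\mathcal E\le T^{-2}$ and $\Delta/T\to m<\infty$. We must show that $m^2\ge2a^3v/27$. Let $D_t$ and $c$ be given by Lemma 1, and write $Z=D_0/T$, $w=w_1$ and $s=s_1$. The outcome $s$ is independent of $(Z,w)$. Since $\mathrm EZ\to m$, we may pass to a subsequence along which $Z$ converges in distribution to a probability measure $\nu$ on $[0,\infty)$ with mean at most $m$.

*Step 1: removing large errors.* Fix $\zeta\in(0,1)$. Call $w$ *good* if $|\lambda w-1|\le\zeta$, and *bad* otherwise. Let $R=\lambda w-1$ for good $w$, and $R=0$ for bad $w$.

The function $k(w)=\mathrm{KL}(\lambda\|1/w)$ vanishes only at $w=1/\lambda$. It is asymptotic to $(\lambda w-1)^2/(2v)$ there, and to $\lambda\ln w$ at infinity. So there are constants $v_\zeta$ and $C_\zeta$, with $v_\zeta\to v$ as $\zeta\to0$, such that $R^2\le2v_\zeta k(w)$ always and $1+\ln w\le C_\zeta k(w)$ for bad $w$. Taking expectations,
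$$\mathrm ER^2\le\frac{2v_\zeta}{T^2},\qquad\mathrm E\big[(1+\ln w)\mathbf 1_{\rm bad}\big]\le\frac{C_\zeta}{T^2}.\tag{10}$$

Put $J=c-s(1+R)/\lambda$. The increment $D_1-D_0$ equals $J$ for good $w$, and differs from $J$ by at most $w/\lambda$ for bad $w$. Let $f:\mathbb R\to\mathbb R$ be bounded, with three bounded derivatives. Then
$$|f(Z+J/T)-f(D_1/T)|\le O(1)\min\Big(1,\frac wT\Big)\mathbf 1_{\rm bad}\le O(1)\,\frac{1+\ln w}{1+\ln T}\,\mathbf 1_{\rm bad}.$$
The last inequality holds because $w/(1+\ln w)$ is increasing for $w\ge1$. By stationarity, $\mathrm Ef(D_1/T)=\mathrm Ef(Z)$. With (10), this gives
$$\mathrm E\big[f(Z+J/T)-f(Z)\big]=o(T^{-2}).\tag{11}$$

*Step 2: an inequality for $\nu$.* First take $f=\arctan$. If $c\ge1+2/\lambda$, then $J\ge1$, and the left side of (11) is at least $(\int f'\,d\nu+o(1))/T$. This is impossible for large $T$. Hence $c$ and $J$ are uniformly bounded from some point on.

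We can now expand (11) by Taylor's theorem, with remainder $O(T^{-3})$. Since $\mathrm E[J\mid Z,w]=c-1-R$, we obtain, for every $f$ as above,
$$T(c-1)\,\mathrm Ef'(Z)+\tfrac12\mathrm E[J^2f''(Z)]=T\,\mathrm E[Rf'(Z)]+o(1).\tag{12}$$
By (10), the right side is bounded. Taking $f=\arctan$ again shows that $T(c-1)$ is bounded. Pass to a subsequence along which it converges to some $b$. This choice does not depend on $\zeta$.

It follows that $J-(1-s/\lambda)=c-1-sR/\lambda$ tends to zero in mean square. As $\mathrm E(1-s/\lambda)^2=v$ and $s$ is independent of $Z$, we get $\mathrm E[J^2f''(Z)]\to v\int f''\,d\nu$.

Let $g$ be smooth with compact support, and take $f'=g$ in (12). Bound the right side using (10) and
$$TR\,g(Z)\le\frac v2g(Z)^2+\frac{T^2R^2}{2v}.$$
Letting $T\to\infty$ and then $\zeta\to0$ gives
$$\int\Big(bg+\frac v2g'-\frac v2g^2\Big)\,d\nu\le1.\tag{13}$$
Since $\nu$ has finite mean, smooth cutoffs and dominated convergence extend (13) to every $g$ that is smooth on a neighborhood of $[0,\infty)$ and satisfies $g(z)^2+|g'(z)|=O(1+z)$ for $z\ge0$.

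*Step 3: the test function.* For $\beta,\omega>0$, put
$$h(z)=-\beta\,\frac{\phi'(\beta z+\omega)}{\phi(\beta z+\omega)},\qquad g=h+\frac bv.$$
By (4), $h'-h^2=\beta^2(a-\omega-\beta z)$. Also $h^2=O(1+z)$, so (13) applies to $g$. Its integrand equals $\frac{b^2}{2v}+\frac v2(h'-h^2)$. Dropping the first term and letting $\omega\to0$ gives
$$\frac v2\,\beta^2(a-\beta m)\le1.$$
For $\beta^2=6/(av)$, this says $\beta m\ge2a/3$, that is, $m^2\ge2a^3v/27$. The lower bound is proved. In particular, an algorithm of finite damage has positive error.

*Step 4: attainment.* For $\mathcal A_L$, put $X=2L^2\mathcal E/v$ and $Y=\Delta/L$. Theorem 3 gives $X+Y\le a+o(1)$, and hence $\mathcal E\to0$. The lower bound gives
$$XY^2=\frac{2\mathcal E\Delta^2}{v}\ge\frac{4a^3}{27}-o(1).$$
On the triangle $X,Y\ge0$, $X+Y\le a$, the maximum of $XY^2$ is $4a^3/27$, attained only at $(a/3,2a/3)$. Therefore $X\to a/3$ and $Y\to2a/3$, as claimed.

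Finally, for any fixed $\zeta>0$, the choice $L=(1+\zeta)\sqrt{av/(6\eta)}$ has error at most $\eta$ once $\eta$ is small. Its damage is $(1+\zeta+o(1))\sqrt{2a^3v/(27\eta)}$. Since $\zeta$ is arbitrary, this gives the matching upper bound on $\Delta^*(\eta)$. ∎

## 7 Discussion

At constant price, fraud resistance singles out the click-based algorithms among discounted averages. Outside that class, the damage at error $\eta$ can be reduced from order $1/\eta$ to order $1/\sqrt\eta$. We close with the scope of these results and some open questions.

**Multiple Slots and Changing Winners.** The corrected estimate depends on the debt and the base prediction, but not on the current price. It can therefore be computed for every ad and every candidate slot before the auction is run. Theorem 2 then applies to each ad, along the impressions it actually receives, in any auction that charges a bounded price per impression divided by the estimate for the assigned slot. The guarantee is relative to the pay-per-impression bill. It does not stop an adversary from raising that bill by adding impressions or by clicking on a competitor, nor does it bound the effect of fraud on who wins.

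**Other Classes of Estimators.** The lower bound of Theorem 4 concerns deterministic stationary algorithms, and its constant is specific to log loss. We leave open the trade-off for algorithms that use time stamps or vary with time, and the sharp constants for other losses. Randomized algorithms are not covered either.

**Computational Issues.** The debt correction adds one stored number per ad and solves at most one scalar equation per estimate. Our accuracy bounds assume that this equation is solved exactly, and we have not optimized $L_0$. Parts (a) and (b) of Theorem 2 remain valid for any approximate solution with $0\le y<d$.
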